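# Fundamental Limits of Signal Detection from the Singular Values of Many Random Compressions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Randomly projecting an $n\times N$ data matrix onto $m$ dimensions raises the signal strength at which its singular values reveal a low-rank signal. We ask how much of this loss is recovered by projecting the same matrix $K$ times and keeping only the singular values. For a fixed signal of finite rank in white complex Gaussian noise, with $n$ proportional to $N$, we find the limiting optimal ROC curve for Haar unitary projections. The result holds for every growth rate of $K$ and every $m$ with $\lim m/n<1$. Between the uncompressed and compressed phase transitions, reliable detection is possible if and only if $\log K/\log(n/m)\to\infty$. Thus any diverging number of projections suffices when $m$ is proportional to $n$, while no polynomial number suffices when $m\le n^{1-\varepsilon}$. When $m,K\to\infty$, Gaussian projections obey the same formula with $m/(n+N)$ in place of $m/n$.**

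## I. Introduction

A standard model for $N$ snapshots of an $n$-dimensional signal is the data matrix

$$\widetilde X=\sum_{i=1}^r\theta_iu_iv_i^H+X. \tag{1}$$

Here the $u_i\in\mathbb C^n$ are orthonormal, as are the $v_i\in\mathbb C^N$, the signal strengths are $\theta_1\ge\dots\ge\theta_r>0$, and $X$ has independent $\mathcal{CN}(0,1/N)$ entries. The detection problem is to test $H_0:\widetilde X=X$ against the hypothesis $H_1$ given by (1). When $n/N\to c_1$, the largest singular value separates from the noise if $\theta_1^4>c_1$ [2].

To reduce the cost of the SVD, Asendorf and Nadakuditi [1] replace $\widetilde X$ by $Q^H\widetilde X$ or $G^H\widetilde X$. The $n\times m$ matrix $Q$ has orthonormal columns, and $G$ is Gaussian. For $m/n\to c_2$, they find that the unitary projection moves the phase transition to $\theta_1^4=c_1/c_2$, and they observe that the Gaussian projection does worse. Signals with $c_1<\theta_1^4<c_1/c_2$ are therefore lost.

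Since the projection is random, we may draw another and try again. In this paper we take $K$ independent projections of the same matrix,

$$Y_j^Q=Q_j^H\widetilde X\qquad\text{or}\qquad Y_j^G=G_j^H\widetilde X,\qquad j=1,\dots,K, \tag{2}$$

and record the singular values of each. How many small SVDs does it take to recover the lost signals?

Outliers of a single projected matrix are known for many kinds of projection [3], [4]. For a single Gaussian matrix, the optimal power below the phase transition is also known [5]–[7]. The statistics $\xi_\ell$ that we use are essentially the signed cycles of [7]. Joint Gaussian fluctuations of a fixed number of overlapping noise-only submatrices are established in [8], [9]. Such limit theorems describe particular statistics, and do not bound the power of other tests. In the sketching literature, [10], [11] estimate spectral moments from Gaussian projections, and [12] shows that suitable spectra with many matching moments are hard to distinguish from one small linear sketch. To our knowledge, the optimal performance of a detector based on several compressed spectra has not been determined.

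We determine it for unitary projections with arbitrary $K$, and for Gaussian projections when $m,K\to\infty$. The main difficulty is the converse. The $K$ spectra share one noise matrix, and in the range of interest the two laws of $\widetilde X$ are asymptotically singular. Estimates under $H_0$ therefore do not transfer to $H_1$. We overcome this by treating the signal vectors as extra columns of the noise matrix.

Section II states the results and compares the two projections. Section III contains the proofs, and Section IV concludes.

## II. Main Results

We work under the following assumptions throughout.

**Assumption II.1.** *The rank $r$ and the $\theta_i$ are fixed and known. As $n\to\infty$, we have $n/N\to c_1\in(0,\infty)$ and $m/n\to c_2\in[0,1)$. The integers $m\ge1$ and $K\ge1$ may otherwise depend on $n$ arbitrarily.*

**Assumption II.2.** *The $Q_j$ are Haar distributed, and the $G_j$ have independent $\mathcal{CN}(0,1)$ entries. They are independent of each other and of $\widetilde X$. The detector sees all singular values of the $K$ matrices in (2), and sees neither the singular vectors nor the projections.*

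By unitary invariance, the laws $\mathbb P_0,\mathbb P_1$ of the observations do not depend on the $u_i$ and $v_i$.

**Definition II.1.** *Let $P_D(\alpha)$ be the largest detection probability among tests with false alarm probability at most $\alpha$. Reliable detection is possible if some sequence of tests has both error probabilities tending to zero.*

**Definition II.2.** *For $\ell\ge1$, let*

$$\mu_\ell=\frac1{\sqrt\ell}\sum_{i=1}^r\Big(\frac{\theta_i^4}{c_1}\Big)^{\ell/2},\qquad \rho_\ell=\frac{(\ell-1)!}{n^\ell}\left[\binom{m+\ell}{\ell+1}-\binom m{\ell+1}\right].$$

For fixed $\ell$ we have $\rho_\ell\asymp(m/n)^\ell$, and $\rho_\ell\sim(m/n)^\ell$ if $m\to\infty$. We write $\Phi$ for the standard normal distribution function.

**Theorem II.1.** *Use unitary projections, and suppose that the limits*

$$w_\ell=\lim_{n\to\infty}\frac{K\rho_\ell}{1+(K-1)\rho_\ell}$$

*exist, as they always do along a subsequence. Then for every $\alpha\in(0,1)$,*

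$$P_D(\alpha)\to\Phi\big(\Phi^{-1}(\alpha)+d\big),\qquad d^2=\sum_{\ell\ge1}w_\ell\,\mu_\ell^2\in[0,\infty]. \tag{3}$$

The $\ell$th spectral moment of $\widetilde X$ contributes an amount $\mu_\ell^2$ of evidence beyond the lower moments. The projections recover the fraction $w_\ell$ of it, which becomes appreciable when $K$ is about $(n/m)^\ell$. This answers our question.

**Corollary II.1.** *With unitary projections and $c_1\le\theta_1^4<c_1/c_2$, reliable detection is possible if and only if*

$$\frac{\log K}{\log(n/m)}\to\infty. \tag{4}$$

*Here $c_1/0=\infty$. Reliable detection is impossible for every $K$ if $\theta_1^4<c_1$, and possible with $K=1$ if $\theta_1^4\ge c_1/c_2$.*

When $c_2>0$, no fixed $K$ moves the phase transition of [1], and every diverging $K$ moves it all the way back to the uncompressed one. When $m\le n^{1-\varepsilon}$, condition (4) requires more than polynomially many projections. By contrast, $\lceil n/m\rceil$ projections determine $\widetilde X$ if the matrices $Q_j$ and $Y_j^Q$ are kept.

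The next two corollaries describe the performance short of reliable detection.

**Corollary II.2.** *With unitary projections, suppose that $c_2=0$ and that the ratio in (4) tends to a finite non-integer $a$. Then (3) holds with $d^2=\sum_{\ell<a}\mu_\ell^2$.*

The performance is thus a staircase in $\log K$. Between consecutive powers of $n/m$, further projections bring no asymptotic gain.

**Corollary II.3.** *With unitary projections, let $c_2>0$ and $c_1<\theta_1^4<c_1/c_2$. For fixed $K$, let $e_K$ be the limit as $n\to\infty$ of the smallest sum of the two error probabilities. Then, as $K\to\infty$,*

$$\log\frac1{e_K}\asymp\frac{K^\gamma}{\log K},\qquad\gamma=\frac{\log(\theta_1^4/c_1)}{\log(1/c_2)}.$$

The exponent $\gamma$ rises from $0$ at the uncompressed transition to $1$ at the compressed one. As an example, take $r=1$, $c_1=1$, $c_2=0.1$ and $\theta_1^4=4$. Evaluating (3) gives the following limits.

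| $K$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| $d^2$ | 0.51 | 3.1 | 10.6 | 30.8 |
| $P_D(0.05)$ | 0.18 | 0.55 | 0.95 | $>0.999$ |

Finally, we compare the two kinds of projection.

**Theorem II.2.** *For all $n,N,m,K$, the power $P_D(\alpha)$ with Gaussian projections is at most that with unitary projections. If $m\to\infty$ and $K\to\infty$, then Theorem II.1 holds for Gaussian projections with $\rho_\ell$ replaced by*

$$\rho_\ell^G=\Big(\frac m{n+N}\Big)^\ell.$$

*In particular, if $m\to\infty$ and $c_1\le\theta_1^4<c_1/c_2$, then (4) is also necessary and sufficient for reliable detection with Gaussian projections.*

For $1\ll m\ll n$, the two staircases have the same plateaus. Reaching the $\ell$th step takes $(1+1/c_1)^\ell$ times as many Gaussian projections as unitary ones.

## III. Proofs

Put $Z=\sqrt N\,\widetilde X$ and $c=m/n$. A matrix is *standard* if its entries are independent $\mathcal{CN}(0,1)$. Let $\nu$ be the law of the singular values of a standard $m\times N$ matrix, and let $\nu_Z$ be the law of those of $Q^HZ$ given $Z$. For a signed measure, $\|\cdot\|$ denotes its total absolute mass.

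For a polynomial $F$ in the entries of a matrix and their conjugates, the Wick polynomial ${:}F{:}$ is defined by $\mathbb E\,{:}F{:}(M+W)=F(M)$, with $W$ standard. We use the following facts [16].

- Wick ordering commutes with translations and with the substitution $Z\mapsto Q^HZ$.
- The polynomials ${:}W^{\mathbf a}\overline W^{\mathbf b}{:}$ are orthogonal, with squared norms $\mathbf a!\,\mathbf b!$. Hence, if $F$ is a form of degree $j$, then ${:}F{:}$ lies in the $j$th Wiener chaos. Its norm is at most $\sqrt{j!}$ times the Frobenius norm of any coefficient tensor of $F$.
- On polynomials of bounded degree, all $L^q$ norms with $q<\infty$ are equivalent, uniformly in the dimension (hypercontractivity).

For a partition $\kappa$, let $s_\kappa$ be the Schur function and $h_\kappa$ the product of the hook lengths. Let $\pi_\kappa$ be the Schur functor, so that $\pi_\kappa(AB)=\pi_\kappa(A)\pi_\kappa(B)$ and $\operatorname{tr}\pi_\kappa=s_\kappa$ [17], [18]. Set

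$$(a)_\kappa=\prod_{(i,j)\in\kappa}(a+j-i)=h_\kappa s_\kappa(I_a),\qquad\eta_\kappa=\frac{(m)_\kappa}{(n)_\kappa}.$$

We will use the identity $\operatorname{tr}S^\ell=\sum_\kappa\pm s_\kappa(S)$, where the sum is over the $\ell$ hooks of size $\ell$.

### A. Orthogonal Expansion of One Projection

The first lemma is classical in substance. Its bi-invariant functions are matrix Laguerre polynomials [13], and its scalar case is a familiar expansion for gamma variables [14].

**Lemma III.1.** *Let $W$ be a standard $a\times p$ matrix. For $\kappa$ with at most $\min(a,p)$ rows, put*

$$F^a_{\kappa,A}(W)={:}\operatorname{tr}\big(A\,\pi_\kappa(W^HW)\big){:}.$$

*These functions span a dense subspace of the left unitarily invariant functions in $L^2$. They are orthogonal for different $\kappa$, and*

$$\|F^a_{\kappa,A}\|_2^2=h_\kappa(a)_\kappa\|A\|_F^2,\qquad\mathbb E_QF^m_{\kappa,A}(Q^HZ)=\eta_\kappa F^n_{\kappa,A}(Z)$$

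*for every $n\times p$ matrix $Z$.*

*Proof.* Invariant polynomials are polynomials in $W^HW$, so they are spanned by the entries of the matrices $\pi_\kappa(W^HW)=\pi_\kappa(W)^H\pi_\kappa(W)$.

By Schur orthogonality, the entries of the matrices $\pi_\kappa(W)$ are orthogonal holomorphic polynomials. The Wishart moment $\mathbb Es_\kappa(W^HW)=(a)_\kappa s_\kappa(I_p)$ shows that each has squared norm $h_\kappa$. The Wick-ordered entries of $\pi_\kappa(W^HW)$ are therefore orthogonal, with squared norm $h_\kappa^2s_\kappa(I_a)$.

Finally, Schur's lemma gives $\mathbb E\,\pi_\kappa(QQ^H)=\eta_\kappa I$. ∎

Taking $p=N$ and $A=I$ gives an orthonormal basis for functions of the singular values:

$$\psi_\kappa^a(W)=\frac{{:}s_\kappa(WW^H){:}}{\sqrt{(a)_\kappa(N)_\kappa}}.$$

Let $\mathcal V_D^a$ be the span of those with $|\kappa|\le D$. By the lemma, every $F\in\mathcal V_D^m$ satisfies

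$$\int F\,d\nu_Z=\int F\,k_Z^D\,d\nu,\qquad k_Z^D=\sum_{|\kappa|\le D}\sqrt{\eta_\kappa}\,\psi^n_\kappa(Z)\,\psi^m_\kappa. \tag{5}$$

To accommodate a signal, we need a version of this expansion in which $2r$ columns are distinguished.

**Lemma III.2.** *Let $\mathbf Z$ be a standard $n\times(N+r)$ matrix. Let $R$ fix the first $2r$ columns and act on the others by an independent Haar unitary. Given $\mathbf Z$, the matrix $\mathbf W=Q^H\mathbf ZR$ has, for large $n$, a density $f$ with respect to the standard law. If $f_J$ is the projection of $f$ onto polynomials of degree at most $2J$, then*

$$\mathbb E\|f\|_2^2\le C,\qquad\mathbb E\|f-f_J\|_2^2\le C\eta_{(J)}^{1/2},$$

*where $(J)$ is the one-row partition and $C$ does not depend on $n$ or $J$.*

*Proof.* The operator $F\mapsto\mathbb E[F(\mathbf W)\mid\mathbf Z]$ factors through averaging over $U(m)\times U(N-r)$. By Lemma III.1, its nonzero singular values are the $\sqrt{\eta_\kappa}$. The multiplicity $t_\kappa$ is the dimension of the commutant of $\pi_\kappa(U(N-r))$.

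By the branching rule, $t_\kappa$ is at most the square of the number of ways to remove $2r$ successive horizontal strips from $\kappa$. Among the rows of a given length $k$, only the last $2r$ can change, and each has at most $(k+1)^{2r}$ histories. Thus $t_\kappa\le\prod_k(k+1)^{8r^2}$, where $k$ runs over the distinct row lengths.

Since $(m+x)/(n+x)$ increases with $x$, we have both $\eta_\kappa\le\prod_i\eta_{(\kappa_i)}$ and $\eta_\kappa\le\eta_{(|\kappa|)}$. The first inequality gives

$$\sum_\kappa t_\kappa\eta_\kappa^{1/2}\le\prod_{k\ge1}\left(1+(k+1)^{8r^2}\frac{\eta_{(k)}^{1/2}}{1-\eta_{(k)}^{1/2}}\right). \tag{6}$$

Fix $\bar c\in(c_2,1)$ and an integer $n_0$. For large $n$ and all $k$,

$$\eta_{(k)}\le\prod_{i=0}^{k-1}\frac{\bar cn_0+i}{n_0+i}\le C'k^{-(1-\bar c)n_0}.$$

Choosing $n_0$ large shows that (6) is bounded by a constant $C$. The operator is therefore Hilbert–Schmidt, and its kernel is the conditional density $f$. Moreover,

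$$\mathbb E\|f-f_J\|_2^2=\sum_{|\kappa|>J}t_\kappa\eta_\kappa\le C\eta_{(J)}^{1/2}.\qquad∎$$

### B. The Effect of the Signal

Let $W$ be a standard $a\times N$ matrix and let $M$ have rank at most $r$. Expanding $\operatorname{tr}((M+W)(M+W)^H)^k$ gives a sum of cyclic words. In a word with $j\ge1$ letters $W$ or $W^H$, these letters are separated by $j$ gaps. The coefficient tensor of the word is the tensor product of the matrices filling the gaps.

A gap with $g\ge1$ letters has Frobenius norm at most $\sqrt r\|M\|^g$. An empty gap is $I_a$ or $I_N$, and each kind occurs at most $j/2$ times. The coefficient tensor therefore has norm at most

$$r^{j/2}(aN)^{j/4}\|M\|^{2k-j}. \tag{7}$$

**Lemma III.3.** *Let $\beta=\|M\|^4/(aN)$ and $|\kappa|=\ell\ge1$. Let $\Pi_j$ be the projection onto the $j$th chaos, where $j\le2\ell$. Then*

$$\|\Pi_j\psi^a_\kappa(M+\cdot)\|_2^2\le C\ell^C\beta^{\ell-j/2},$$

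*with $C$ depending only on $j$ and $r$. The left side vanishes if $\kappa$ has more than $r+j/2$ rows.*

*Proof.* We must bound the Wick norm of the part of $s_\kappa((M+W)(M+W)^H)$ that has degree $j$ in $W$.

All but $r$ eigenvalues of $(M+tW)(M+tW)^H$ are $O(t^2)$. Every monomial of $s_\kappa$ involves at least as many variables as $\kappa$ has rows. This proves the vanishing statement.

For the remaining $\kappa$, at most $(r+j)^2$ factors of $(a)_\kappa$ are smaller than $a$, and each is at least $a/(r+j)$. The same holds for $N$, so $(a)_\kappa(N)_\kappa\ge(aN)^\ell/C$.

Write $s_\kappa$ as a polynomial in the power sums $p_k$, and Taylor expand about their values at $MM^H$. Only derivatives of order at most $j$ contribute. By the Murnaghan–Nakayama rule, $k\,\partial s_\kappa/\partial p_k$ is a signed sum of at most $\ell$ Schur functions of degree $\ell-k$. For $|\sigma|\le\ell$ we also have

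$$0\le s_\sigma(MM^H)\le s_\sigma(I_r)\|M\|^{2|\sigma|}\le(\ell+1)^{r^2}\|M\|^{2|\sigma|}.$$

The part of degree $j$ is thus a sum of at most $C\ell^C$ terms, each such a coefficient times a product of words. By (7), its Wick norm is at most $C\ell^C(aN)^{j/4}\|M\|^{2\ell-j}$. Normalizing gives the claim. ∎

Next, define

$$\xi_\ell^a(W)=\frac{{:}\operatorname{tr}(WW^H)^\ell{:}}{\sqrt{\ell(aN)^\ell}},\qquad\xi_\ell=\xi_\ell^n(Z).$$

We assign weight $\ell$ to the $\ell$th of these variables.

**Lemma III.4.** *Let $a\asymp N$ and fix $D$.*

*(a) For standard $W$, the vector $(\xi_\ell^a(W))_{\ell\le D}$ converges to $\mathcal N(0,I)$ in moments and in total variation. Under $H_1$, the vector $(\xi_\ell)_{\ell\le D}$ converges to $\mathcal N(\mu,I)$ in total variation.*

*(b) For $|\kappa|=\ell\le D$, the function $\psi_\kappa^a$ is a polynomial of weighted degree $\ell$ in the $\xi^a_k$. Its coefficients converge to those of a polynomial $\Psi_\kappa$ that does not depend on the sequence $a$. These $\Psi_\kappa$ form a basis for the span of the Hermite products of weighted degree $\ell$. The coefficient of the $\ell$th variable in $\Psi_\kappa$ is $\pm\ell^{-1/2}$ for a hook, with the same sign as in the expansion of $\operatorname{tr}S^\ell$, and is zero otherwise.*

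*Proof.* We use two published results. First, consider a vector of variables in fixed distinct chaoses, with variances tending to one. If all nontrivial contractions of each kernel with itself tend to zero, then the vector is asymptotically standard normal, and the Gram matrix of its gradients converges in $L^2$ to a positive diagonal matrix [19, Chs. 5–6]. Second, for vectors of Gaussian polynomials of bounded degree, convergence in law implies convergence in total variation if the expected determinant of this Gram matrix stays bounded away from zero [20].

The hook expansion gives $\|\xi_\ell^a\|_2\to1$. The coefficient tensor of $\operatorname{tr}(WW^H)^\ell$ is a cycle of $2\ell$ identity matrices. Any nontrivial split of its letters cuts at least two of them. The corresponding flattening has operator norm $O(1/N)$ times its Frobenius norm, so the contractions tend to zero. Together with hypercontractivity, this proves the first claim.

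Under $H_1$ we have $Z=M+W$ with $\|M\|=O(\sqrt n)$. A word containing both kinds of letter has a nonempty gap, so its Wick norm is $O(n^{\ell-1/2})$. Hence $\xi_\ell=\xi_\ell^n(W)+\mu_\ell+o_{L^2}(1)$. The error has bounded degree, so its gradient also tends to zero in $L^2$. This completes (a).

For (b), the monomials in the $\xi_k^a$ of weighted degree at most $\ell$ form a basis of $\mathcal V_\ell^a$. By (a), their Gram matrix has a nonsingular limit. Substitute $\sqrt k\,\xi_k^a$ for $p_k$ in $s_\kappa$, and subtract the projection onto $\mathcal V^a_{\ell-1}$. The result is $\psi_\kappa^a$, up to a factor $1+o(1)$. In the limit, the subtraction replaces each monomial by its Hermite product. Finally, the coefficient of $p_\ell$ in $s_\kappa$ is $\pm1/\ell$ for hooks and zero otherwise. ∎

In particular, $\psi_\kappa^n(Z)=O_P(1)$ under both hypotheses. Also, elements of $\mathcal V^a_D$ with bounded norm have bounded coefficients in the $\xi^a_k$.

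The following proposition is the main step. It applies even when $Z$ has an outlier. Truncating the size of the projected signal is a standard device, used for example in [15].

**Proposition III.1.** *Suppose that $c_2\theta_1^4<c_1$. Under either hypothesis, the following hold.*

*(a) If $c_2>0$, then for each $\varepsilon>0$ there are $D$ and $C$ with the following property. For large $n$, with probability at least $1-\varepsilon$, there is $q\in\mathcal V_D^m$ with $\|q\|_2\le C$ and $\|\nu_Z-q\nu\|\le\varepsilon$.*

*(b) If $c_2=0$, then for each $A>0$ and every sufficiently large fixed $D$, we have $\|\nu_Z-k_Z^D\nu\|=O_P(c^A)$.*

*Proof.* Let $\Theta=\operatorname{diag}(\theta_i)$ under $H_1$, and $\Theta=0$ under $H_0$. By invariance we may take

$$Z=Z_0+\sqrt N\,U(U^HU)^{-1/2}\,\Theta\,[I_r\ \ 0],$$

where $\mathbf Z=[U\ \ Z_0]$ is a standard $n\times(N+r)$ matrix. Write $\mathbf W=[V\ \ W]$ in Lemma III.2, where $V$ has $r$ columns. Then $\nu_Z$ is the law, under the density $f$, of the singular values of $W+M_V$, where

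$$M_V=\sqrt N\,V(U^HU)^{-1/2}\,\Theta\,[I_r\ \ 0].$$

Replace $f$ by $f'=f_J\mathbf 1\{\|V\|^2\le bm\}$. Since $U^HU/n\to I_r$ in probability, on the retained set we have

$$\frac{\|M_V\|^4}{mN}\le\beta:=(1+o_P(1))\,\frac{b^2c\,\theta_1^4}{c_1}.$$

If $c_2>0$, choose a constant $b>1$ for which $\beta$ has a limit below one. The discarded set then has standard Gaussian probability $o(1)$. If $c_2=0$, choose $b=c^{-1/4}$. Then $\beta=O_P(c^{1/2})$, and the discarded set has probability smaller than every power of $c$. In both cases, hypercontractivity gives

$$\|f-f'\|_2\le\|f-f_J\|_2+C_J\|f\|_2\,\mathbb P(\|V\|^2>bm)^{1/4}. \tag{8}$$

Under $f'$, the singular values of $W+M_V$ have a signed law within $\|f-f'\|_2$ of $\nu_Z$. Because the shifts $M_V$ are bounded, this law has a density $\sum_\kappa q_\kappa\psi_\kappa^m$ in $L^2(\nu)$. Its coefficients are

$$q_\kappa=\mathbb E\big[f'(V,W)\,\psi_\kappa^m(W+M_V)\big],$$

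with $V$ and $W$ now standard.

For fixed $V$, the function $f'$ is a polynomial of degree at most $2J$ in $W$. Only the chaoses of order at most $2J$ contribute to $q_\kappa$. There are at most $(\ell+1)^{r+J}$ partitions of $\ell$ with at most $r+J$ rows. Lemma III.3 and the Cauchy–Schwarz inequality therefore give, when $\beta\le1$,

$$\sum_{|\kappa|=\ell}q_\kappa^2\le C_J\|f\|_2^2\,(\ell+1)^{C_J}\beta^{(\ell-J)_+}. \tag{9}$$

For (a), note that $\eta_{(J)}\to c_2^J$. First choose $J$ so that (8) is small with high probability. Then choose $D$ so that the sum of (9) over $\ell>D$ is small, and take $q=\sum_{|\kappa|\le D}q_\kappa\psi_\kappa^m$.

For (b), note that $\eta_{(J)}\le J!\,c^J$. If $J\ge4A$, then (8) is $O_P(c^A)$. If $D\ge J+4A$, the terms with $|\kappa|>D$ have total $L^2$ norm $O_P(c^A)$. For each remaining $\kappa$, (5) gives

$$\big|q_\kappa-\sqrt{\eta_\kappa}\,\psi^n_\kappa(Z)\big|\le\|f-f'\|_2\,\|\psi_\kappa^m(W+M_V)\|_2.$$

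The last norm is $O_P(1)$ by Lemma III.3, since $\|V\|^2/m$ has bounded moments. ∎

### C. Unitary Projections

We now prove Theorem II.1. After passing to a subsequence, we are in one of three cases.

1. $c_2>0$ and $K$ is constant.
2. $K\rho_\ell\to\infty$ for every $\ell$. Then every $w_\ell$ equals one.
3. $c_2=0$, and for some $L$ we have $K\rho_\ell\to\infty$ for $\ell<L$ and $K\rho_L\to\tau<\infty$. Then $w_\ell=1$ for $\ell<L$, $w_L=\tau/(1+\tau)$, and $w_\ell=0$ for $\ell>L$.

Write $Y_j=Q_j^HZ$ and

$$\varphi_\ell(Y)=\frac{{:}\operatorname{tr}(YY^H)^\ell{:}}{\sqrt{\ell(nN)^\ell}}.$$

The sum of $(m)_\kappa$ over the hooks of size $\ell$ telescopes to $\ell n^\ell\rho_\ell$. Hence $\int\varphi_\ell^2\,d\nu\sim\rho_\ell$.

**Achievability.** For each $\ell$ with $w_\ell>0$, we construct a statistic $\hat\xi_\ell$. In the limit these will be independent Gaussians with variances $1/w_\ell$, and with means $0$ under $H_0$ and $\mu_\ell$ under $H_1$. Thresholding $\sum_{\ell\le D}w_\ell\mu_\ell\hat\xi_\ell$ and letting $D\to\infty$ then attains (3).

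In Case 1 we have $\eta_\kappa\to c_2^{|\kappa|}$. If $\xi$ converges to $x$, then (5) and Lemma III.4(b) give

$$\mathbb E[\Psi_\kappa(\xi^m(Y_j))\mid Z]\to c_2^{|\kappa|/2}\Psi_\kappa(x).$$

By Mehler's formula, these are the moments of independent $\mathcal N(c_2^{\ell/2}x_\ell,\,1-c_2^\ell)$ variables. The $Y_j$ are independent given $Z$, so jointly in $\ell$ and $j$,

$$\xi_\ell^m(Y_j)\Rightarrow c_2^{\ell/2}x_\ell+(1-c_2^\ell)^{1/2}\zeta_{\ell j}. \tag{10}$$

Here the $\zeta_{\ell j}$ are independent standard normals, and $x$ is independent of them, with law $\mathcal N(0,I)$ or $\mathcal N(\mu,I)$. Take $\hat\xi_\ell=c_2^{-\ell/2}K^{-1}\sum_j\xi_\ell^m(Y_j)$.

In Cases 2 and 3, let $\bar\varphi_\ell=(K\rho_\ell)^{-1}\sum_j\varphi_\ell(Y_j)$. The hook expansion and Lemmas III.1 and III.4(b) give

$$\mathbb E[\bar\varphi_\ell\mid Z]=(1+o(1))\,\xi_\ell+R_\ell(\xi_1,\dots,\xi_{\ell-1}),$$

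where $R_\ell$ is a known polynomial with bounded coefficients.

Apply (5) to the square and the fourth power of $\varphi_\ell/\sqrt{\rho_\ell}$. Their conditional means are $O_P(1)$, and the conditional variance of $\varphi_\ell/\sqrt{\rho_\ell}$ tends to one if $c\to0$.

Define recursively $\hat\xi_\ell=\bar\varphi_\ell-R_\ell(\hat\xi_1,\dots,\hat\xi_{\ell-1})$. Then $\hat\xi_\ell-\xi_\ell\to0$ in probability whenever $K\rho_\ell\to\infty$. In Case 3 with $\tau>0$, Lyapunov's theorem shows that $\hat\xi_L-\xi_L$ is asymptotically $\mathcal N(0,1/\tau)$ given $Z$. Since $1+1/\tau=1/w_L$, these statistics have the required limits.

**Converse.** We may assume that $d<\infty$. Since $w_\ell\ge c_2^\ell$, this implies $c_2\theta_1^4<c_1$. By the Neyman–Pearson lemma,

$$P_D(\alpha)=\inf_{t\ge0}\Big\{t\alpha+\tfrac12\big(1-t+\|\mathbb P_1-t\mathbb P_0\|\big)\Big\}.$$

It therefore suffices to show, for each $t\ge0$, that

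$$\limsup\|\mathbb P_1-t\mathbb P_0\|\le\Lambda_d(t):=\|\mathcal N(d,1)-t\mathcal N(0,1)\|. \tag{11}$$

Note that $\Lambda_d(t)$ is nondecreasing in $d$.

*Case 1.* We have $\mathbb P_i=\mathbb E_i\,\nu_Z^{\otimes K}$. Fix $\varepsilon>0$. Averaging $q^{\otimes K}$ over the event in Proposition III.1(a), applied with a sufficiently small tolerance, gives

$$\|\mathbb P_i-F_i\nu^{\otimes K}\|\le\varepsilon.$$

Each $F_i$ is a polynomial of bounded degree, with bounded coefficients, in the variables $\xi_\ell^m(Y_j)$ for $\ell\le D$ and $j\le K$. Along a subsequence, $F_i$ converges to a polynomial $F_i^\infty$.

Let $\mathcal N$ be the standard normal law on $\mathbb R^{DK}$, and let $\mathcal N_0,\mathcal N_1$ be the limits in (10). Total variation is lower semicontinuous under weak convergence, so $\|\mathcal N_i-F_i^\infty\mathcal N\|\le\varepsilon$. By Lemma III.4(a),

$$\int|F_1-tF_0|\,d\nu^{\otimes K}\to\int|F_1^\infty-tF_0^\infty|\,d\mathcal N.$$

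The left side of (11) is thus at most $\|\mathcal N_1-t\mathcal N_0\|+2(1+t)\varepsilon$. The laws $\mathcal N_i$ have a common covariance, and their squared Mahalanobis distance is $\sum_{\ell\le D}w_\ell\mu_\ell^2\le d^2$. This proves (11).

*Case 2.* Here $d<\infty$ means that $\theta_1^4<c_1$. Reveal the singular values of $Z$ to the detector. Their likelihood ratio has coefficients $\mathbb E_1\psi_\kappa^n(Z)$ in the basis $\psi_\kappa^n$. Lemma III.3, with $j=0$ and $\beta\to\theta_1^4/c_1$, shows that the terms with $|\kappa|>D$ have uniformly small $L^2$ norm for large $D$. The argument of Case 1, applied to $\xi_1,\dots,\xi_D$, gives (11).

*Case 3.* Here $K=O(c^{-L})$. Choose $D\ge L$ in Proposition III.1(b) so that $\|\nu_Z-k_Z^D\nu\|=o_P(1/K)$. The estimates below are uniform for $(\xi_\ell)_{\ell\le D}$ in any bounded set, which suffices by tightness.

Since $\eta_\kappa=O(c^{|\kappa|})$, Lemma III.4(b) gives a decomposition

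$$k_Z^D=1+a+\xi_L\varphi_L+b.$$

Both $a$ and $b$ are linear combinations of the nonconstant $\psi_\kappa^m$ with $|\kappa|\le D$. The coefficients of $a$ are $O(c^{1/2})$ and depend on $Z$ only through $\xi_{<L}=(\xi_1,\dots,\xi_{L-1})$. The coefficients of $b$ are $o(c^{L/2})$.

Let $E$ be the set on which all these $\psi_\kappa^m$ are at most $c^{-1/4}$ in absolute value. By hypercontractivity, $\nu(E^c)$ is smaller than every power of $c$. On $E$, the functions $a$, $b$ and $\varphi_L$ are uniformly $o(1)$.

Let $\nu'$ be the probability measure proportional to $(1+a)\mathbf 1_E\nu$. It depends only on $\xi_{<L}$. We have

$$\|\nu_Z-(1+g)\nu'\|=o_P(1/K),\qquad g=\frac{\xi_L\varphi_L+b}{1+a}. \tag{12}$$

Under $\nu'$, the functions $\varphi_L/(1+a)$ and $b/(1+a)$ have means $o(1/K)$. Their second moments, multiplied by $K$, tend to $\tau$ and $0$, respectively. Under $\nu'^{\otimes K}$, it follows that

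$$\Delta:=\sum_{j=1}^K\frac{\varphi_L(Y_j)}{1+a(Y_j)}\Rightarrow\mathcal N(0,\tau),$$

$$\sum_{j=1}^K\log(1+g(Y_j))=\xi_L\Delta-\frac{\tau\xi_L^2}2+o_P(1).$$

The product $\prod_j(1+g(Y_j))$ is nonnegative, and its mean tends to one, which is the mean of its limit. It is therefore uniformly integrable. The variable $\Delta$ has bounded exponential moments, because its summands are uniformly bounded and its mean and variance are bounded. Combining these facts with (12) gives

$$\big\|\nu_Z^{\otimes K}-e^{\xi_L\Delta-\tau\xi_L^2/2}\,\nu'^{\otimes K}\big\|\to0\quad\text{in probability}. \tag{13}$$

Now reveal $\xi_{<L}$ to the detector, and let $p_i$ be the limiting Gaussian density of $(\xi_1,\dots,\xi_L)$ under $H_i$. Use (13) and the total variation convergence in Lemma III.4(a). Up to an error that vanishes as $n\to\infty$ and then $C\to\infty$, the quantity $\|\mathbb P_1-t\mathbb P_0\|$ is at most

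$$\int_{[-C,C]^{L-1}}\mathbb E_{\nu'^{\otimes K}}\left|\int_{-C}^C(p_1-tp_0)(x)\,e^{x_L\Delta-\tau x_L^2/2}\,dx_L\right|dx_{<L}.$$

Here $\nu'$ and $\Delta$ are evaluated at $\xi_{<L}=x_{<L}$. As $n\to\infty$, we may replace $\Delta$ by an $\mathcal N(0,\tau)$ variable.

Letting $C\to\infty$, we obtain the corresponding norm for the experiment that observes $x_{<L}$ and an $\mathcal N(\tau x_L,\tau)$ variable. This is a Gaussian shift experiment with squared distance

$$\sum_{\ell<L}\mu_\ell^2+\frac\tau{1+\tau}\mu_L^2=d^2.$$

This proves (11) and completes the proof of Theorem II.1. ∎

### D. Gaussian Projections

We next prove Theorem II.2. Write $G=QT^{1/2}$, where the Wishart matrix $T=G^HG$ is independent of the Haar matrix $Q$. The squared singular values of $G^HZ$ are the eigenvalues of $TS$, where $S=Q^HZZ^HQ$. Since $T$ is unitarily invariant, they can be simulated from the eigenvalues of $S$. This proves the first assertion.

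Now let $m,K\to\infty$. We are in Case 2 or Case 3, defined with $\rho^G_\ell$ in place of $\rho_\ell$.

**Achievability.** Let $B=\widetilde X\widetilde X^H$. Under both hypotheses, $\|B\|=O_P(1)$ and $n^{-1}\operatorname{tr}B^2\to1+c_1$ in probability. Conjugating the observed spectrum by a fresh Haar unitary produces a matrix with the conditional law of $G^HBG$.

Following [10], [11], let $U_\ell$ be the average over distinct $i_1,\dots,i_\ell$ of

$$(g_{i_1}^HBg_{i_2})(g_{i_2}^HBg_{i_3})\cdots(g_{i_\ell}^HBg_{i_1}),$$

where the $g_i$ are the columns of $G$. Its conditional mean is $\operatorname{tr}B^\ell$.

Write $g_ig_i^H=I+\Gamma_i$, where the entries of $\Gamma_i$ are orthonormal in $L^2$. A summand with $j$ factors $\Gamma_i$ has second moment $O(n^j)$, and summands with different index sets are orthogonal. The terms with $j$ such factors therefore contribute $O((n/m)^j)$ to the conditional variance.

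For $j=\ell$, two orderings of one index set have covariance $(\operatorname{tr}B^2)^\ell$ if they are cyclic shifts of each other, and $O(n^{\ell-1})$ otherwise. Thus $\operatorname{Var}(U_\ell\mid Z)=O_P(c^{-\ell})$, and when $c\to0$,

$$\operatorname{Var}(U_\ell\mid Z)\sim\ell\,\big((1+c_1)/c\big)^\ell.$$

By the Gaussian Poincaré inequality, $\operatorname{tr}B^\ell$ has bounded variance under $H_0$. Lemma III.4 then gives the polynomial identity

$$\operatorname{tr}B^\ell-\mathbb E_0\operatorname{tr}B^\ell=\sqrt\ell\,(n/N)^{\ell/2}\xi_\ell+R'_\ell(\xi_1,\dots,\xi_{\ell-1}),$$

where $R'_\ell$ has bounded coefficients. Average $U_\ell$ over the $K$ projections and solve recursively for $\hat\xi_\ell$. The error vanishes when $K\rho_\ell^G\to\infty$. At the level $L$ of Case 3 with $\tau>0$, hypercontractivity and Lyapunov's theorem show that the error is conditionally asymptotically normal, with variance

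$$\lim\frac1K\Big(\frac{1+c_1}{c\,c_1}\Big)^L=\lim\frac1{K\rho_L^G}=\frac1\tau.$$

These statistics attain (3), as in Section III-C.

**Converse.** Case 2 follows from the unitary converse. For Case 3, let $S=WW^H$ and $T=W'W'^H$, where $W$ and $W'$ are independent standard matrices of sizes $m\times N$ and $m\times n$. Let $y$ be the spectrum of $TS$.

Passing to $y$ contracts total variation and replaces each $\psi_\kappa^m$ by $\mathbb E[\psi_\kappa^m\mid y]$. This preserves zero means and moment bounds. Given Proposition III.1, the Case 3 converse used only these two properties and the limit of $K\|\varphi_L\|_2^2$. It therefore suffices to prove

$$\|\mathbb E[\varphi_L(W)\mid y]\|_2^2\le(1+o(1))\,\rho_L^G. \tag{14}$$

For Hermitian $A$, the flow $(W,W')\mapsto(e^{tA}W,e^{-tA}W')$ preserves $y$. Its generator $\partial_A$ satisfies $\partial_AS=AS+SA$ and $\partial_AT=-AT-TA$. Integration by parts gives, for every polynomial $F$,

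$$\mathbb E\big[2F\operatorname{tr}\big(A(S-NI-T+nI)\big)-\partial_AF\mid y\big]=0.$$

Take $F={:}f{:}$. Multiplication by a Gaussian entry $z$ acts on the symbol $f$ as $z+\partial/\partial\bar z$. The second derivatives cancel, leaving

$$\mathbb E\big[{:}\,2f\operatorname{tr}\big(A(S-T)\big)+\partial_Af\,{:}\mid y\big]=0. \tag{15}$$

This identity extends complex-linearly to all $A$.

Let $P$ be a word of length $L-1$ in $S$ and $T$. Apply (15) with $f=P_{ab}$ and with $A$ the matrix unit $E_{ab}$, and sum over $a,b$. The first term gives $2\operatorname{tr}(P(S-T))$. The second vanishes if $L=1$. Otherwise it is a signed sum of products $\operatorname{tr}P'\operatorname{tr}P''$ with $P'P''=P$. At most one factor is $\operatorname{tr}I=m$, so each product has Wick norm

$$O\big(m(mn)^{(L-1)/2}\big)=o\big((mn)^{L/2}\big).$$

Hence $\|\mathbb E[{:}\operatorname{tr}(P(S-T)){:}\mid y]\|_2=o((mn)^{L/2})$.

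Put $\omega=n/(n+N)$ and $\Sigma=\omega S+(1-\omega)T$. By telescoping, $\operatorname{tr}S^L-\operatorname{tr}\Sigma^L$ is a bounded linear combination of the traces $\operatorname{tr}(P(S-T))$. Consequently,

$$\|\mathbb E[{:}\operatorname{tr}S^L{:}\mid y]\|_2\le\|{:}\operatorname{tr}\Sigma^L{:}\|_2+o\big((mn)^{L/2}\big).$$

Let $\Omega=\operatorname{diag}(\omega I_N,(1-\omega)I_n)$. Apply Lemma III.1 to $[W\ \ W']$ with $A=\pi_\kappa(\Omega)$. Since $h_\kappa s_\kappa(\Omega^2)\sim(\operatorname{tr}\Omega^2)^L$, we get

$$\|{:}\operatorname{tr}\Sigma^L{:}\|_2^2=\sum_{\text{hooks}}h_\kappa(m)_\kappa s_\kappa(\Omega^2)\sim L\Big(\frac{mnN}{n+N}\Big)^L.$$

Dividing by $L(nN)^L$ proves (14).

For the last assertion of the theorem, (4) implies $K\to\infty$ and $w_\ell=1$ for all $\ell$, so $d=\infty$. Necessity follows from the first assertion and Corollary II.1. ∎

### E. Proofs of the Corollaries

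Put $\lambda=\theta_1^4/c_1$. Then $\lambda^\ell/\ell\le\mu_\ell^2\le r^2\lambda^\ell/\ell$. By Theorem II.1, reliable detection is possible exactly when $d=\infty$ along every subsequence on which the $w_\ell$ exist.

The bounds $c_2^\ell\le w_\ell\le1$ settle the cases $\lambda<1$ and $c_2\lambda\ge1$. In the remaining range, (4) is equivalent to $K\rho_\ell\to\infty$ for every $\ell$, which gives $d=\infty$. If (4) fails, some subsequence falls in Case 1 or Case 3. In the first, $w_\ell\le Kc_2^\ell$. In the second, only finitely many $w_\ell$ are nonzero. Either way $d<\infty$, which proves Corollary II.1.

Corollary II.2 follows from $K\rho_\ell=(n/m)^{a-\ell+o(1)}$.

For Corollary II.3, we have $e_K=2\Phi(-d/2)$, and $w_\ell$ is within a factor of two of $\min(1,Kc_2^\ell)$. Since $\lambda>1>c_2\lambda$, the series (3) is comparable to its term at $\ell=\lceil\log K/\log(1/c_2)\rceil$. That term has order $K^\gamma/\log K$. ∎

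## IV. Conclusion

We determined the optimal asymptotic performance of detection from the singular values of repeated unitary projections of one data matrix, under white complex Gaussian noise. The $\ell$th spectral moment becomes available after about $(n/m)^\ell$ projections. A signal between the two phase transitions can be detected reliably only from an unbounded number of moments, which leads to criterion (4). When $m$ and $K$ diverge, Gaussian projections follow the same law with the ratio $m/(n+N)$.

For Gaussian projections with bounded $m$, or with fixed $K$ and $c_2>0$, we proved only that the unitary power is an upper bound. Our converse also requires that the projections be discarded. The optimal performance when they are stored along with the singular values remains open.
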